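# Constrained Learning Oracles for Smoothed and Transductive Online Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Reductions from online to offline learning usually call an oracle for unconstrained empirical risk minimization (ERM). Against $\sigma$-smooth adversaries, and in realizable transductive learning, the known efficient reductions are polynomially worse than the optimal rates. We ask whether an oracle for *constrained* learning, such as Neyman–Pearson or fair classification, closes this gap. We find a threshold in the *precision* of the oracle, which is the number of bits in the values of its constraints. For classes of size $2^d$ and horizon $T$, one constraint of precision $d+O(\log(T/\sigma))$ gives the optimal rates with polynomially many calls. Precision $o(d)$ does not, even with $2^{o(d)}$ calls. If the precision and the logarithm of the number of calls are at most $d^{1-\epsilon}$, and $1/\sigma$ is polynomial in $d$, every learner has regret $\Omega(\min\{T,\sqrt{dT}\sigma^{-1/4}\})$. Unconstrained ERM already attains this bound up to logarithmic factors. In the transductive setting, the number of mistakes likewise moves from $\Theta(\sqrt{dT})$ to $O(d)$.

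## 1 Introduction

A standard way to build an online classifier is to call an offline solver repeatedly. Against an unrestricted adversary, such reductions cannot be efficient in general (Hazan and Koren, 2016). They become possible when the learner has some knowledge of future instances, but the known ones lose much of the statistical benefit of that knowledge. We study this loss in two settings, for a class of VC dimension $d$ and $T$ rounds.

**Smoothed online learning.** Each instance is drawn from a distribution with density at most $1/\sigma$ relative to a known base measure. Regret $\tilde O(\sqrt{dT\log(1/\sigma)})$ is statistically attainable (Haghtalab et al., 2021). With an ERM oracle, Block et al. (2022) obtain $\tilde O(\sqrt{dT/\sigma})$ and Haghtalab et al. (2022) obtain $\tilde O(\sqrt{dT}\sigma^{-1/4})$. The lower bounds in these papers concern particular algorithms, proper learners, or running time $o(\sqrt{d/\sigma})$. They leave open whether polynomially many offline calls can recover the statistical rate.

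**Transductive online learning.** The instances are announced in advance. If the labels are realizable, Halving makes $O(d\log T)$ mistakes, whereas random playout with an ERM oracle guarantees $O(\sqrt{dT})$ (Cesa-Bianchi and Shamir, 2011; Rakhlin et al., 2012). Attias et al. (2025) recover the optimal bound with $O(T^{d+1})$ calls.

These reductions use unconstrained solvers. Neyman–Pearson classification (Scott and Nowak, 2005) and learning with rate constraints (Cotter et al., 2019) provide a stronger primitive, which returns the best hypothesis satisfying given error constraints. Even one unweighted constraint can require exponentially many ERM calls to simulate (Section 5), so lower bounds for ERM do not transfer to it. Our goal is to determine what this primitive gives an online learner.

**Contributions.**

1. We give the Neyman–Pearson Exponential Weights method (NPEW). It attains the statistical rates in both settings with polynomially many calls, each having a single constraint of precision about $\log|\mathcal H|$.

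2. We prove that precision $\Omega(\log|\mathcal H|)$ is necessary unless the number of calls is exponential. The bound holds for randomized improper learners with unlimited computation, and for oracles that solve nonconvex constrained problems exactly.

3. Further below the threshold, we show that the rates $\sqrt{dT}\sigma^{-1/4}$ and $\sqrt{dT}$ are optimal. In this regime, exact Neyman–Pearson, fair and F-measure solvers give essentially no better worst-case guarantee than plain ERM.

## 2 Background and preliminaries

We write $[n]=\{1,\dots,n\}$, and $\log$ is to base 2. Labels lie in $\{\pm1\}$. A hypothesis on $[n]$ is identified with a vector in $\{\pm1\}^n$. Norms of functions on this cube are taken under the uniform measure.

In round $t$ the learner sees $x_t$ and predicts $\hat y_t$, while the adversary simultaneously chooses $y_t$. Let $M_t(h)$ be the number of mistakes of $h$ in the first $t$ rounds, and let $M^*=\min_{h\in\mathcal H}M_T(h)$. The regret is the learner's number of mistakes minus $M^*$. The sequence is *realizable* if $M^*=0$.

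A *$\sigma$-smooth* adversary draws $x_t$, given the past, from a distribution with density at most $1/\sigma$ relative to a measure $\mu$ that the learner can sample. In the *transductive* setting, $x_1,\dots,x_T$ are known at the start. The learner knows a bound on the complexity of $\mathcal H$ and otherwise accesses the class only through an oracle.

**Definition 1 (Neyman–Pearson oracle).** The input is a finite set $U$ of instances, positive integer weights $u,v$ on $U$, and a level $\tau$. The oracle returns a solution of
$$\max_{h\in\mathcal H}\ \sum_{x\in U:\,h(x)=1}u_x\qquad\text{s.t.}\quad\sum_{x\in U:\,h(x)=1}v_x\le\tau,$$
or reports infeasibility. The precision of the call is $\log(1+\|v\|_1)$.

**Definition 2 (Table oracle).** A *query* on $[n]$ is a pair $q=(w,A)$, where $w\in\mathbb R^n$ and $A$ is an integer matrix with rows $a_1,\dots,a_k$. Its *precision* is $\sum_j\log(1+\|a_j\|_1)$. A *fiber* is a nonempty set $\{x\in\{\pm1\}^n:Ax=\gamma\}$.

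For each fiber that meets $\mathcal H$, the oracle returns the maximizer of $\langle w,h\rangle$ among the members of $\mathcal H$ in that fiber. Ties go to the lexicographically larger vector. We call these hypotheses the *leaders* of $\mathcal H$.

**Definition 3 ($(Q,\kappa)$-learner).** A $(Q,\kappa)$-learner makes at most $Q$ calls to the table oracle in total, each of precision at most $\kappa$. It may be randomized and improper, and its computation is unrestricted.

A query of precision $\kappa$ has at most $2^\kappa$ fibers, since $\langle a_j,x\rangle$ takes at most $1+\|a_j\|_1$ values. The objective $w$ does not count toward the precision, so $\kappa=0$ is exact ERM with real weights. One table contains a maximizer of $\langle w,h\rangle+F(Ah)$ for every function $F$ with values in $\mathbb R\cup\{-\infty\}$. In particular, it answers a Neyman–Pearson call of the same precision.

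Our algorithm uses the weaker oracle, with arbitrary tie-breaking. Our lower bound holds for the stronger one.

## 3 The Neyman–Pearson Exponential Weights Method

NPEW runs exponential weights (Littlestone and Warmuth, 1994) on the labelings that $\mathcal H$ induces on the observed instances and on a simulated future. Let $T\ge2$. Set $J=\lceil(\ln T)/\sigma\rceil$ in the smoothed setting and $J=1$ in the transductive setting.

Let $D\le JT$ be a known number such that $\mathcal H$ induces at most $2^D$ labelings on any $JT$ points. We can take $D\le\log|\mathcal H|$ for a finite class, and $D\le d\log(JT+1)$ for VC dimension $d$.

**Why a constraint?** Exponential weights needs to count hypotheses, while an oracle only finds the best one. If the objective is nearly parallel to the constraint, the oracle pushes the constraint to equality whenever it can. With random weights, this equality isolates a bucket of a hash function. The frequency with which buckets are occupied then gives an approximate count, as in Stockmeyer (1983).

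**Algorithm 1: NPEW with learning rate $\eta>0$.** In each round $t$:

1. Let $S_t$ consist of $J(T-t)$ fresh draws from $\mu$. In the transductive setting, take $S_t=\{x_{t+1},\dots,x_T\}$ instead.
2. Set $U_t=\{x_1,\dots,x_t\}\cup S_t$.
3. For $y=\pm1$, use Lemma 1 to compute an estimate $\hat W_y$ of
$$W_y=\sum_{h\in\mathcal H|_{U_t}:\ h(x_t)=y}e^{-\eta M_{t-1}(h)}.$$
4. Predict $y$ with probability proportional to $\hat W_y$, or predict arbitrarily if both estimates vanish.

We now state the guarantee. All proofs are in the appendix.

**Theorem 1.** *NPEW makes $\mathrm{poly}(T,J)$ Neyman–Pearson calls, each of precision at most $D+\log(81JT^2)$. In both settings,*
$$\mathbb E[\text{mistakes}]\le(1+\eta)\Big(\mathbb E M^*+\frac{D+1}{\eta}\Big)+1.$$
*With $\eta=\sqrt{(D+1)/T}$, the expected regret is at most $2\sqrt{(D+1)T}+D+2$. With $\eta=1$, the expected number of mistakes on realizable sequences is at most $2D+3$.*

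**Remark 1.** For VC classes, the smoothed regret is $O(\sqrt{dT\log(T/\sigma)})$. The weights have polynomial bit length, but their magnitude is exponential in $D$. The next section shows that this magnitude is necessary.

## 4 The Nested Planting Method

We now construct hard classes. Fix integers $B\ge2$, $m\ge1$ and $\lambda\ge1$, and put
$$L=16B\lambda,\qquad K=32B,\qquad n_j=L(BK)^j,\qquad N=n_m.$$
We assume throughout that $\lambda\ge\log N$. This implies $\lambda\ge12$.

**Definition 4 (Decoy set).** A *cell* in $\{\pm1\}^n$ is the intersection of a halfspace with a fiber of a query of precision at most $\lambda$. A *decoy set* has at most $2^{16\lambda}$ elements and meets every cell of uniform measure at least $2^{-13\lambda}$.

Decoy sets exist in every dimension $n\le N$ (Lemma 2), and we fix one in each dimension. Multiplying a decoy set coordinatewise by a sign vector gives another decoy set, because the family of cells is invariant under sign changes.

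**Definition 5 (Planting).** Split $[Kn]$ into $n$ consecutive groups of size $K$. Let $z$ select one uniform position from each group, independently, and let $r\in\{\pm1\}^{Kn}$ be uniform. For $g\in\{\pm1\}^n$, the planted vector $\iota(g)$ equals $g$ on the selected positions and equals $r$ elsewhere.

**Algorithm 2: A random instance $(\mathcal H,h^*)$ of level $j$, on $[n_j]$.**

1. If $j=0$, return the full cube $\{\pm1\}^L$ and a uniform target $h^*$.
2. Otherwise, split $[n_j]$ into $B$ consecutive intervals of length $Kn_{j-1}$.
3. Independently for each $a\in[B]$, draw a level-$(j-1)$ instance $(G_a,g_a)$, a planting $\iota_a$, and a uniform sign shift $C_a$ of the fixed decoy set. These three objects are independent. Put $E_a=\iota_a(G_a)$ and $e_a=\iota_a(g_a)$.
4. Return $h^*=(e_1,\dots,e_B)$ and $\mathcal H=\bigcup_a\mathcal H^{(a)}$, where
$$\mathcal H^{(a)}=\{e_1\}\times\dots\times\{e_{a-1}\}\times E_a\times C_{a+1}\times\dots\times C_B.$$

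Although $E_a$ is much larger than $C_a$, a query that does not know the planted positions finds nothing in $E_a$ that improves on $C_a$. The oracle's answers therefore contain only decoys on future intervals. The learner must solve the $B$ sub-instances one after another. Each level multiplies its mistakes by $B$ while adding at most $L$ to $\log|\mathcal H|$.

**Theorem 2.** *For every $(2^\lambda,\lambda)$-learner, each of the following holds for some class $\mathcal H$ on $[N]$ with $\log|\mathcal H|\le(m+1)L$.*

*(a) On the transductive sequence $1,\dots,N$, labeled by some member of $\mathcal H$, the learner makes at least $LB^m/4$ mistakes in expectation.*

*(b) For any given $T$, some oblivious adversary that is $(32B^2)^{-m}$-smooth relative to the uniform measure forces expected regret at least $\frac1{15}\min\{T,\sqrt{TLB^m}\}$.*

Specific choices of the parameters give explicit rates.

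**Corollary 1.** *Let $d\ge1$, let $m\ge1$ be an integer, and let $\sigma\le2^{-7m}$. In the transductive setting, put $\sigma=d/T$. Suppose that*
$$\max\{\kappa,\ \log Q,\ \log(d/\sigma)\}\le\frac{d\,\sigma^{1/(2m)}}{12m}.\tag{4.1}$$
*Then, over classes with $\log|\mathcal H|\le d$, every $(Q,\kappa)$-learner has*

- *worst-case expected $\sigma$-smooth regret at least $\frac1{15}\min\{T,\ 6^{-m}\sqrt{dT}\,\sigma^{-1/4}\}$;*
- *worst-case expected realizable transductive mistakes at least $\frac14\,36^{-m}\sqrt{dT}$.*

**Remark 2.** Fix $c>0$ and $\epsilon\in(0,1)$. Suppose $1/\sigma\le d^c$ and $\kappa,\log Q\le d^{1-\epsilon}$. With the constant $m=\lceil c/\epsilon\rceil$, the hypotheses hold once $d$ and $1/\sigma$ exceed a constant. The hard classes have VC dimension at most $d$, so both bounds match the ERM upper bounds quoted in Section 1, the first up to logarithmic factors.

**Remark 3.** For any $\epsilon\le1/7$ and $\sigma\le2^{-1/\epsilon}$, take $m=\lfloor\epsilon\log(1/\sigma)\rfloor$. Then $\sigma^{1/(2m)}\ge2^{-1/\epsilon}$, so the left side of (4.1) may be as large as $c_\epsilon d/\log(1/\sigma)$. The regret is still at least $\frac1{15}\min\{T,\sqrt{dT}\sigma^{-1/4+3\epsilon}\}$.

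Together, the two theorems locate the threshold up to a constant factor.

**Corollary 2.** *Consider classes with $\log|\mathcal H|\le d$. Let $d\to\infty$, $T/d\to\infty$ and $\sigma\to0$, with $\log(T/\sigma)=o(d)$.*

*(a) Precision $(1+o(1))d$ and $\mathrm{poly}(T/\sigma)$ calls suffice for smoothed regret $O(\sqrt{dT})$ and for $O(d)$ realizable transductive mistakes.*

*(b) With precision $o(d)$ and $2^{o(d)}$ calls, the corresponding worst-case quantities are $\omega(\sqrt{dT})$ and $\omega(d)$.*

## 5 Consequences for Constrained Classifiers

**Neyman–Pearson and fair classification.** A constraint on the empirical error over $s$ examples has precision at most $\log(1+s)$. With $k$ groups, demographic parity, equalized odds and the worst-group error depend only on the number of positive predictions for each group and label. All of them can be imposed together at precision $2k\log(1+s)$. The same counts determine the F-measure and every other function of the group confusion matrices. In the regime of Remark 2, exact solvers for these problems cannot beat the rates of ERM when $k\log(1+s)=O(d^{1-\epsilon})$.

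**Solvers with a feasibility tolerance.** Suppose a real constraint $\langle a,h\rangle\le\tau$ on $[N]$ may be violated by $2^{-b}\|a\|_1$. Rescale so that $\|a\|_1=N2^b$, round $a$ to integers, and increase $\tau$ by $N/2$. Every feasible hypothesis remains feasible, and every newly feasible one is within the tolerance. Thus our lower bounds apply to a valid solver for $k$ such constraints, with $\kappa=O(k(b+\log N))$.

**Constraints cannot be simulated by ERM.** Let $N$ be even, and let $\mathcal H$ contain all unbalanced sign vectors and one uniformly random balanced vector $r$. A Neyman–Pearson call with unit weights and level $N/2$ returns $r$.

An unconstrained call returns $r$ only if $r$ is the best point of the entire cube, since otherwise a neighbor of $r$ beats it. In every other case the answer is the best unbalanced vector. Hence $Q$ unconstrained calls find $r$ with probability at most $(Q+1)/\binom N{N/2}$. Lagrangian reductions (Agarwal et al., 2018) avoid this obstacle by returning a mixture of hypotheses.

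## 6 Conclusion

A single Neyman–Pearson constraint makes the optimal smoothed and transductive rates attainable with polynomially many calls, provided its precision is of order $\log|\mathcal H|$. At much lower precision, constraints give essentially nothing beyond ERM. Two questions remain. We do not know the exact rates between the regime of Remark 3 and the threshold. We also do not know whether many small-weight linear constraints, with total precision above the threshold, can replace one large-weight constraint.

## A Additional Literature Review

**Oracle-efficient online learning.** Voitovych et al. (2026) treat smoothed adversaries with an unknown base measure, and Buzaglo and Hazan (2026) treat i.i.d. instances with adversarial labels. Oracle-efficient realizable transductive learning is also the subject of Wu (2026). We claim no priority for the unconstrained case $\kappa=0$. Our contribution is the threshold for constrained oracles.

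**Techniques.** Lemma 1 adapts counting by hashing (Stockmeyer, 1983; Ermon et al., 2013), using the subset-sum hash of Impagliazzo and Naor (1996). The proof of Theorem 1 uses random playout (Rakhlin et al., 2012) and the coupling of Haghtalab et al. (2021) and Block et al. (2022). Bhatt et al. (2023) give a related passage from smoothed to transductive prediction.

Selecting one position per group is the device of Sherstov (2011), and our use of hypercontractivity resembles that of Gavinsky et al. (2007). Revealing a hard instance in stages is standard in oracle lower bounds (Nemirovski, 1994; Hazan and Koren, 2016).

## B Auxiliary Lemmas

**Lemma 1 (Counting).** *Suppose $\mathcal H$ induces at most $2^D$ labelings on a set of $n$ points, written as vectors $b\in\{0,1\}^n$. Given an integer vector $c$ and a threshold $\theta$, let $S$ be the set of these labelings with $\langle c,b\rangle\le\theta$. Let $\alpha\le1/20$.*

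*With probability at least $1-\delta$, we can estimate $|S|$ within a factor $e^{\pm4\alpha}$ using $\mathrm{poly}(n,D,1/\alpha,\log(1/\delta))$ Neyman–Pearson calls. All constraint weights are at most $2^{D+2}/\alpha$.*

*Proof.* For $p=2^i$, draw $v\in[p]^n$ and $\rho\in\{0,\dots,p-1\}$ uniformly. Consider the bucket $\{b:\langle v,b\rangle\equiv\rho \pmod p\}$.

Put $u=(\|c\|_1+1)v-c$, which has positive entries. Call the oracle with weights $u,v$ and level $\tau$. The values of $\langle c,b\rangle$ differ by at most $\|c\|_1$. Hence, if some labeling has $\langle v,b\rangle=\tau$, the oracle returns one that minimizes $\langle c,b\rangle$ among such labelings. The $n+1$ calls with $\tau=\rho,\rho+p,\dots,\rho+np$ therefore decide whether the bucket meets $S$.

Each $b$ lies in the bucket with probability $1/p$. These events are pairwise independent, because $\rho$ is uniform and $b-b'$ has an entry $\pm1$ whenever $b\ne b'$. Let $\zeta_i=|S|/2^i$, and let $\pi_i$ be the probability that the bucket meets $S$. The first and second moment bounds give
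$$\frac{\zeta_i}{1+\zeta_i}\le\pi_i\le\zeta_i.$$

The test with $i=0$ decides whether $S$ is empty, in which case we output zero. Otherwise $\pi_0=1$. Let $I=\lceil D+\log(2/\alpha)\rceil$, so that $\pi_I\le\alpha/2$. By repetition and Hoeffding's inequality, with probability at least $1-\delta$ we obtain estimates satisfying $|\hat\pi_i-\pi_i|\le\alpha^2$ for all $0\le i\le I$.

Let $i$ be the largest index with $\hat\pi_i\ge\alpha$, and output $2^i\hat\pi_i$. We have $i<I$ and $\pi_{i+1}<\alpha+\alpha^2$. Therefore $\zeta_i=2\zeta_{i+1}\le2\pi_{i+1}/(1-\pi_{i+1})\le3\alpha$. Since also $|\hat\pi_i-\pi_i|\le\alpha\hat\pi_i$,
$$\frac1{(1+\alpha)(1+3\alpha)}\le\frac{\hat\pi_i}{\zeta_i}\le\frac1{1-\alpha}.$$
Both bounds lie in $[e^{-4\alpha},e^{4\alpha}]$. ∎

**Lemma 2 (Decoys).** *A decoy set exists in every dimension $n\le2^\lambda$.*

*Proof.* By Sauer's lemma, halfspaces cut at most $2^{(n+1)^2}$ subsets from the cube. A matrix of precision at most $\lambda$ has at most $\lambda$ nonzero rows, with entries of absolute value less than $2^\lambda$. Each matrix has at most $2^n$ fibers. The logarithm of the number of cells is thus at most
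$$(n+1)^2+\lambda(\lambda+1)n+n\le7\cdot4^\lambda\le8^\lambda.$$
A sample of $2^{16\lambda}$ uniform points misses a given cell of measure at least $2^{-13\lambda}$ with probability at most $e^{-8^\lambda}$. A union bound completes the proof. ∎

**Lemma 3 (Planting).** *For each selection $z$ in Definition 5, let $f_z$ be a real function on $\{\pm1\}^n$. Let $x_z$ denote the selected entries of $x\in\{\pm1\}^{Kn}$, and put $F(x)=\mathbb E_zf_z(x_z)$. Then*
$$\|F\|_2\le\max_z\ \|f_z\|_1^{1-\frac2{K+1}}\,\|f_z\|_2^{\frac2{K+1}}.$$

*Proof.* Expand each $f_z$ in Fourier characters. The characters $\chi_S(x_z)$ and $\chi_{S'}(x_{z'})$ are orthogonal unless $S=S'$ and $z,z'$ agree on $S$. For independent $z,z'$, the inequality $2ab\le a^2+b^2$ and symmetry give
$$\|F\|_2^2=\mathbb E_{z,z'}\sum_{S}\mathbf 1(z_S=z'_S)\hat f_z(S)\hat f_{z'}(S)\le\mathbb E_z\sum_SK^{-|S|}\hat f_z(S)^2.$$
The Bonami–Beckner inequality (O'Donnell, 2014, Chapters 9–10) states that $\sum_S\rho^{|S|}\hat f(S)^2\le\|f\|_{1+\rho}^2$ for $0\le\rho\le1$. Apply it with $\rho=1/K$. Hölder's inequality then bounds $\|f_z\|_{1+1/K}$ by the stated product. ∎

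Given a query, write $x\succeq x'$ if $x$ and $x'$ lie in the same fiber and $x$ is at least as good, comparing first by $\langle w,\cdot\rangle$ and then lexicographically. This is a total order on each fiber. We use two of its properties.

- **Replacement.** If two vectors agree outside a set $S$, they compare exactly as their restrictions to $S$ do under the restricted query. Restricting a query does not increase its precision.
- **Upper sets are cells.** Each set $\{x':x'\succeq x\}$ is a cell. Indeed, adding a small positive multiple of $(2^{-i})_i$ to $w$ reproduces the tie-breaking.

For a random set $G\subseteq\{\pm1\}^n$, define its *leader intensity*
$$\varphi_{G,q}(x)=2^n\Pr[x\text{ is a leader of }G\text{ for }q].$$
If $q$ has precision at most $\lambda$, there are at most $2^\lambda$ leaders, so $\|\varphi_{G,q}\|_1\le2^\lambda$.

**Lemma 4 (Decoys dominate).** *Let $G$ be the class of a level-$j$ instance, where $j<m$, and let $E=\iota(G)$ for an independent planting. The following hold for every fixed query $q$ of the appropriate dimension and precision at most $\lambda$.*

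1. *$\|\varphi_{G,q}\|_2\le2^L$.*
2. *$\|\varphi_{E,q}\|_2\le2^{2\lambda}$.*
3. *With probability at least $1-2^{-4\lambda}$, for every $x\in E$, every decoy set contains some $c\succeq x$.*

*Proof.* We prove the first two claims together by induction. At level 0, claim 1 holds because the intensity is at most $2^L$ pointwise.

Assume claim 1 at level $j$. Let $q_z$ be the restriction of $q$ to the selected positions. By replacement, $x$ is a leader of $E$ exactly when it agrees with $r$ off these positions and $x_z$ is a leader of $G$ for $q_z$. Since $G,z,r$ are independent,
$$\varphi_{E,q}(x)=\mathbb E_z\,\varphi_{G,q_z}(x_z).$$
Lemma 3 gives $\|\varphi_{E,q}\|_2\le2^{\lambda}\,2^{2L/(K+1)}\le2^{2\lambda}$, because $2L/K=\lambda$. This is claim 2 at level $j$.

Now let $\mathcal H$ have level $j+1$. Write $x^a$ and $q^a$ for restrictions to interval $a$. If a leader $x$ of $\mathcal H$ lies in $\mathcal H^{(a)}$, then $x^a$ is a leader of $E_a$, by replacement.

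The data of different intervals are independent. Targets are uniform at every level, so each $e_b$ is uniform. Each $C_b$ consists of at most $2^{16\lambda}$ marginally uniform vectors. Consequently,
$$\varphi_{\mathcal H,q}(x)\le\sum_{a=1}^B2^{16\lambda(B-a)}\varphi_{E_a,q^a}(x^a).$$
Using $B\le2^\lambda$, we get $\|\varphi_{\mathcal H,q}\|_2\le B\,2^{16\lambda(B-1)+2\lambda}\le2^L$. This completes the induction.

For claim 3, call $x$ *rare* if $\{x':x'\succeq x\}$ has measure less than $2^{-13\lambda}$. Within one fiber, all rare points lie in the upper set of the worst rare point. The set $R$ of rare points therefore has measure at most $2^\lambda2^{-13\lambda}=2^{-12\lambda}$. By Cauchy–Schwarz,
$$\Pr[E\text{ has a rare leader}]\le\mathbb E_x[\varphi_{E,q}(x)\mathbf 1_R(x)]\le2^{2\lambda}2^{-6\lambda}.$$
If no leader is rare, every decoy set meets the upper set of every leader. Each member of $E$ lies below a leader, which proves the claim. ∎

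## C Proof of Theorem 1

**Implementation.** For $0\le\theta\le T-1$, let $n_y(\theta)$ count the labelings of $U_t$ satisfying
$$M_{t-1}(h)+T\,\mathbf 1(h(x_t)\ne y)\le\theta.$$
The left side is an integer affine function of the labeling, so Lemma 1 applies. Moreover,
$$W_y=\sum_{\theta=0}^{T-2}\big(e^{-\eta\theta}-e^{-\eta(\theta+1)}\big)n_y(\theta)+e^{-\eta(T-1)}n_y(T-1),$$
and all coefficients are positive.

Estimate the $2T$ counts with $\alpha=1/(20T)$ and $\delta=1/(4T^2)$. Except with probability $1/(2T)$, both $\hat W_y$ are accurate within a factor $e^{\pm4\alpha}$. The prediction probability is then within $2\alpha$ of its exact value. Hence the mistake probability is at most $p_t+1/T$, where
$$p_t=\frac{W_{-y_t}}{W_1+W_{-1}}.$$
We have $|U_t|\le JT$, and the constraint weights are at most $80T2^D$. This gives the stated precision and number of calls.

**Mistake bound.** For $U\supseteq\{x_1,\dots,x_t\}$, let $Z_t(U)=\sum_{h\in\mathcal H|_U}e^{-\eta M_t(h)}$. Put $\beta=1-e^{-\eta}$. Then $Z_t(U_t)=(1-\beta p_t)Z_{t-1}(U_t)$, so
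$$\beta p_t\le\ln Z_{t-1}(U_t)-\ln Z_t(U_t).\tag{C.1}$$
Define $\Phi_t=\mathbb E_{S_t}\ln Z_t(U_t)$ for $0\le t\le T$. This is a function of the first $t$ examples. Since $S_t$ is independent of them, $\mathbb E\ln Z_t(U_t)=\mathbb E\Phi_t$. We claim that
$$\mathbb E\ln Z_{t-1}(U_t)\le\mathbb E\Phi_{t-1}+1/T.\tag{C.2}$$
In the transductive setting this is immediate, because $U_t=U_{t-1}$.

In the smoothed setting, condition on the past and let $f\le1/\sigma$ be the density of $x_t$. Draw $J$ points from $\mu$, and accept each point $x$ with probability $\sigma f(x)$. Let $x_t$ be the first accepted point. If none is accepted, draw $x_t$ afresh from its distribution. This gives $x_t$ the correct law, and the second case has probability $(1-\sigma)^J\le1/T$.

The $J$ points together with $S_t$ are distributed as a fresh copy of $S_{t-1}$. Adding points never decreases $Z_{t-1}$, and adding one point at most doubles it. This proves (C.2).

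Finally, $\Phi_0\le D$ and $\Phi_T\ge-\eta M^*$. Summing (C.1) and using (C.2) gives
$$\beta\sum_t\mathbb Ep_t\le\eta\,\mathbb EM^*+D+1.$$
The theorem follows from $\beta\ge\eta/(1+\eta)$ and $M^*\le T$. ∎

## D Proof of Theorem 2

Draw a level-$m$ instance. By induction, $h^*\in\mathcal H$. Each level multiplies the size of the class by at most $B2^{16\lambda(B-1)}\le2^L$, so $\log|\mathcal H|\le(m+1)L$. We prove the bounds on average over the instance. They then hold for some fixed instance.

**Blocks and views.** The $B^m$ level-0 instances occupy disjoint sets of $L$ coordinates, which we call *blocks*. Planting preserves order, so we can number the blocks with each entirely preceding the next. Let $\xi_\ell$ be the target on block $\ell$.

Block $\ell$ determines a path through the construction. At each level $j\ge1$, the path enters some interval $a_j$ of a level-$j$ instance. Call the intervals $b>a_j$ of that instance *later intervals*. There are at most $mB$ of them in total. The *secret* of a later interval consists of its planting and all the randomness of its sub-instance.

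The *view* $V_\ell$ consists of all random choices other than these secrets and $\xi_\ell$. In particular, it includes the decoy shifts of the later intervals. The construction gives three facts.

- The view, the uniform vector $\xi_\ell$ and the secrets are mutually independent.
- The view determines the positions in $[N]$ of block $\ell$ and of each later interval.
- The view determines $(V_{\ell'},\xi_{\ell'})$ for all $\ell'<\ell$.

Define a *visible class* $\mathcal H[\ell]\subseteq\mathcal H$ recursively along the path. At level 0 it is the full cube. If the path enters interval $a$, it is
$$\bigcup_{b<a}\mathcal H^{(b)}\ \cup\ \Big(\{e_1\}\times\dots\times\{e_{a-1}\}\times\iota_a(G_a[\ell])\times C_{a+1}\times\dots\times C_B\Big).$$
This class is determined by $V_\ell$.

**Lemma 5.** *Condition on $(V_\ell,\xi_\ell)$, and fix a query of precision at most $\lambda$. With probability at least $1-2^{-3\lambda}$, the classes $\mathcal H$ and $\mathcal H[\ell]$ have the same leaders.*

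*Proof.* The restriction of the query to each later interval is fixed, and the secret of that interval is independent of the conditioning. Since $mB\le N\le2^\lambda$, the conclusion of Lemma 4(3) holds on all later intervals with probability at least $1-2^{-3\lambda}$.

On this event, we show by induction along the path that every hypothesis lies below a visible one. This is immediate at level 0. At a higher level, suppose the path enters interval $a$, and let $h\in\mathcal H^{(b)}$. If $b<a$, then $h$ is already visible.

If $b\ge a$, then $h$ equals $e_1,\dots,e_{a-1}$ on the first $a-1$ intervals. Its part on interval $a$ lies in $E_a$. By induction, we can replace that part with a member of $\iota_a(G_a[\ell])$ that is at least as good. On each interval $c>a$, its part lies in $C_c$ or in $E_c$. In the second case, replace it with a member of $C_c$ that is at least as good.

By replacement, the resulting visible hypothesis $h'$ satisfies $h'\succeq h$. Since $\mathcal H[\ell]\subseteq\mathcal H$, the two classes have the same leaders. ∎

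**The ideal run.** Both adversaries below divide time into phases, with phase $\ell$ corresponding to block $\ell$. Let $\omega$ denote the learner's coins and the sampling noise, which are independent of the instance. In both cases, the end of phase $\ell$ and all examples up to that time are determined by $(V_\ell,\xi_\ell,\omega)$.

In the *ideal run*, each query in phase $\ell$ is answered from $\mathcal H[\ell]$. We extend the learner arbitrarily to histories that are inconsistent with any class, keeping its limit of $2^\lambda$ calls.

Whether the $i$-th query of this run occurs in phase $\ell$, and if so what it is, is determined by $(V_\ell,\xi_\ell,\omega)$. By Lemma 5, its answer differs from the true answer with probability at most $2^{-3\lambda}$. The real and ideal runs agree until the first such difference. They therefore agree throughout all phases with probability at least $1-2^{-2\lambda}$.

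**Proof of (a).** Present $x_t=t$ and $y_t=h^*(t)$. Phase $\ell$ ends at the last coordinate of block $\ell$, and we ignore the rounds after the last block. All later intervals come after block $\ell$. Hence every label up to the end of the phase, apart from $\xi_\ell$, is determined by $V_\ell$.

In the ideal run, the prediction at a coordinate of block $\ell$ depends only on $V_\ell$, $\omega$ and the preceding entries of $\xi_\ell$. It is therefore wrong with probability $1/2$. The real run makes at least
$$LB^m\big(\tfrac12-2^{-2\lambda}\big)\ge LB^m/4$$
mistakes in expectation.

**Proof of (b).** Put $s=\max\{L,\lceil T/B^m\rceil\}$ and $\varepsilon=\frac12\sqrt{L/s}$. Use phases of $s$ rounds, the last possibly shorter. There are at most $B^m$ phases.

In phase $\ell$, draw $x_t$ uniformly from block $\ell$. Set $y_t=h^*(x_t)$ with probability $(1+\varepsilon)/2$, and use the opposite label otherwise. A block has measure $L/N=(32B^2)^{-m}$, which gives the stated smoothness. Comparing with $h^*$ yields
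$$\mathbb E[\text{regret}]\ge\varepsilon\sum_t\Pr[\hat y_t\ne h^*(x_t)].$$

Consider a round $t$ in phase $\ell$ of the ideal run. Condition on $V_\ell$, the learner's coins, the instances so far, and all earlier labels at points other than $x_t$. The sign $h^*(x_t)$ remains uniform. It affects the prediction only through the $k_t$ earlier labels at $x_t$, and $\mathbb Ek_t\le s/L$.

For one label, the KL divergence between the two possible signs is $\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le\frac83\varepsilon^2$. By Pinsker's and Jensen's inequalities, the probability that $\hat y_t\ne h^*(x_t)$ is at least
$$\frac12\Big(1-\sqrt{\tfrac43\varepsilon^2s/L}\Big)=\frac12\big(1-3^{-1/2}\big)>0.21.$$
In the real run this probability is at least $0.21-2^{-2\lambda}\ge1/5$. The expected regret is thus at least $\frac T{10}\sqrt{L/s}$.

If $s=L$, this equals $T/10$. Otherwise $s\le2T/B^m$, and it is at least $\sqrt{TLB^m}/15$. ∎

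## E Proof of Corollaries 1 and 2

In the transductive setting, when $N<T$, we append $T-N$ points on which every hypothesis equals $1$. These points add only known constants to the objective and the constraints.

**Corollary 1.** Let $P\ge1$ be the left side of (4.1). Choose
$$B=\Big\lfloor\frac{\sigma^{-1/(2m)}}{\sqrt{32}}\Big\rfloor,\qquad \lambda=\Big\lfloor\frac d{16B(m+1)}\Big\rfloor.$$
Since $\sigma\le2^{-7m}$, we have $B\ge2$, $B\ge\sigma^{-1/(2m)}/9$ and $(32B^2)^m\le1/\sigma$. By (4.1),
$$\frac d{16B(m+1)}\ge\frac{d\,\sigma^{1/(2m)}}{\sqrt{32}\,m}\ge2P.$$
Thus $\lambda\ge P$ and $d/(4m)\le L\le d/(m+1)$. Also $N\le d/\sigma$, so $\lambda\ge\log N$, and $N\le T$ in the transductive case. Theorem 2 applies, with
$$LB^m\ge\frac{d\,\sigma^{-1/2}}{4m\,9^m}\ge36^{-m}d\,\sigma^{-1/2}.$$
Substitution gives both bounds. ∎

**Corollary 2.** Part (a) is Theorem 1 with $D=d$.

For part (b), fix $m$, and take $B=2$ and $\lambda=\lfloor d/(32(m+1))\rfloor$. Eventually $N\le128^md\le T$, $\sigma\le128^{-m}$ and $\lambda\ge\max\{\kappa,\log Q,\log N\}$. Theorem 2 then applies with
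$$\frac{2^md}{2(m+1)}\le LB^m\le T.$$
Since $m$ is arbitrary, the mistakes divided by $d$ and the regret divided by $\sqrt{dT}$ both tend to infinity. ∎
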